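# TWO MEMBERS SUFFICE: CONTROLLABILITY AND THE ENSEMBLE SIZE OF ENSEMBLE++

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear Ensemble++ approximates Thompson sampling through a $d\times M$ factor of the posterior covariance. Its published regret bound needs $M\gtrsim d\log T$, and ensemble sampling with $M\le d/2$ can incur linear regret on the unit ball. We ask what Ensemble++ learns on the ball when $M<d$, and answer exactly. With Gaussian noise, indices and perturbations, for every $M\ge2$, almost surely

$$R(T)=\big(\|\theta^*\|-\|\Pi\theta^*\|\big)\,T+O\big(\sqrt T\log^{3/2}T\big),$$

where $\Pi$ projects onto the Krylov space generated by the prior covariance and the initial ensemble. The required ensemble size is therefore set by the largest eigenvalue multiplicity of the prior, rather than by the dimension. After an arbitrarily small change to the regularizer, two members suffice in every dimension and for an unbounded horizon. The proof shows that the update noise repels the algorithm from states in which some direction is no longer explored.

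## 1 INTRODUCTION

Ensemble methods replace a posterior distribution with a few incrementally trained models, so their cost depends on how many models are needed. Ensemble++ (Li et al., 2025) acts on random linear combinations of its $M$ members. Its analysis shows that the ensemble covariance stays within a constant factor of the posterior covariance, which is impossible when $M<d$. Yet in simulations reported with the method, 16 members match Thompson sampling in dimension 50.

Existing theory says little about this regime:

- **Upper bounds need more than $d$ members.** On the unit ball, the known sufficient sizes are $\Theta(d\log T)$ (Li et al., 2025; Janz et al., 2026). If the ensemble is periodically redrawn, $\Theta(d\log d+d\log\log T)$ suffices (Hwang & Oh, 2026).
- **A lower bound appears to exclude it.** With the usual ridge penalty, ensemble sampling on the ball never leaves the span of its initial members (Janz et al., 2026). This has been read as an intrinsic $\Omega(d)$ barrier.

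We ask which directions an ensemble of rank below $d$ eventually explores, and how fast. The answer comes from control theory.

**Contributions.**

1. **An exact regret law.** Ensemble++ on the ball learns exactly the part of $\theta^*$ in a fixed Krylov space, at a nearly square-root rate (Theorem 1).
2. **A sharp ensemble size.** For $M\ge2$, regret is sublinear for all $\theta^*$ if and only if no prior eigenvalue has multiplicity above $M$ (Corollary 1). No redrawing, forced exploration or inflation is needed.
3. **Finite action sets.** On these, one member gives vanishing average regret for every prior (Proposition 2).

**Outline.** Section 2 recalls the algorithm, Section 3 identifies the obstruction, and Section 4 removes it. Section 5 states the guarantees. The appendices contain further related work and the proofs.

## 2 BACKGROUND

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

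**Linear Bandits on the Ball** In round $t$ the agent plays $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and observes $Y_t=\langle x_t,\theta^*\rangle+\varepsilon_t$. The $\varepsilon_t$ are independent $\mathcal N(0,1)$; other positive variances reduce to this case by rescaling. The regret is $R(T)=\sum_{t\le T}(\|\theta^*\|-\langle x_t,\theta^*\rangle)$.

**Linear Ensemble++** Fix a prior covariance $\Sigma_0\succ0$ and a scale $\beta>0$, and write $V_t=\Sigma_t^{-1}$. Set $\mu_0=0$ and $A_0=\Sigma_0^{1/2}Z_0$, where $Z_0\in\mathbb R^{d\times M}$ has independent $\mathcal N(0,1/M)$ entries. Round $t$ proceeds as follows.

1. Draw an index $\zeta_t\sim\mathcal N(0,I_M)$ and form $\tilde\theta_t=\mu_{t-1}+\beta A_{t-1}\zeta_t$.
2. Play the best action for $\tilde\theta_t$. On the ball this is $x_t=\tilde\theta_t/\|\tilde\theta_t\|$.
3. Draw $z_t\sim\mathcal N(0,I_M/M)$, set $V_t=V_{t-1}+x_tx_t^\top$, and update

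$$\mu_t=\Sigma_t(V_{t-1}\mu_{t-1}+x_tY_t),\qquad A_t=\Sigma_t(V_{t-1}A_{t-1}+x_tz_t^\top).$$

**Stacked Form** Put $m=M+1$, $B_t=[\mu_t,\sqrt MA_t]$ and $B^*=[\theta^*,0]$. Define

$$\xi_t=(1,\beta\zeta_t/\sqrt M),\qquad g_t=(\varepsilon_t,\sqrt Mz_t)\sim\mathcal N(0,I_m),\qquad e_t=(B_{t-1}-B^*)^\top x_t.$$

The algorithm then reads

$$\tilde\theta_t=B_{t-1}\xi_t,\qquad B_t=B_{t-1}+\Sigma_tx_t(g_t-e_t)^\top.\tag{1}$$

## 3 SUBSPACE CONFINEMENT AND CONTROLLABILITY

Let $K(V,B)=[B,VB,\dots,V^{d-1}B]$. Following Kalman, the pair $(V,B)$ is *controllable* if this matrix has rank $d$. Let $\mathcal K$ be the column space of $K(V_0,B_0)$, and let $\Pi$ be the orthogonal projector onto it.

**Proposition 1** (Confinement).

*(a) All actions lie in $\mathcal K$. They form a run of (1) inside $\mathcal K$, with parameter $\Pi\theta^*$ and a controllable initial pair.*

*(b) Let the eigenspaces of $\Sigma_0$ have projectors $E_i$ and dimensions $\nu_i$. Then $\mathcal K$ is a direct sum of independent, uniformly distributed subspaces of these eigenspaces, of dimensions $\min(M,\nu_i)$.*

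*Proof.* (a) Suppose that $\mathcal K$ is $V_{t-1}$-invariant and contains the columns of $B_{t-1}$, as holds for $t=1$. Then $x_t\in\mathcal K$, so $\mathcal K$ is $V_t$-invariant. By (1), it contains the columns of $B_t$. Finally, $\langle x_t,\theta^*\rangle=\langle x_t,\Pi\theta^*\rangle$.

(b) The polynomials in $V_0$ are the linear combinations of the $E_i$. Hence $\mathcal K$ is the sum of the column spaces of the independent Gaussian matrices $E_iZ_0$. ∎

For $\Sigma_0\propto I$, this recovers the span argument of Janz et al. (2026). Our task is to show that nothing else obstructs learning.

**Dormant Directions** The following picture is heuristic. Let $w$ be a unit eigenvector of $V_t$ with eigenvalue $\lambda$, and suppose $b=B_t^\top w$ is tiny. The actions then almost ignore $w$, and (1) gives approximately

$$b\ \leftarrow\ b+\frac{b^\top\xi}{\lambda\|\tilde\theta\|}\,g.$$

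This is a random walk in $\mathbb R^{M+1}$ with steps proportional to its position. In dimension at least three, $\log\|b\|$ drifts upward at rate about $\lambda^{-2}$. A neglected direction should therefore reappear after roughly $\lambda^2$ rounds.

The difficulty is that the eigenvectors move too. When two eigenvalues pass close to each other, $b$ can shrink abruptly. Such encounters could in principle push the pair ever closer to uncontrollability.

## 4 METHODS

**Splitting the Prior Spectrum** Proposition 1 suggests replacing the ridge penalty $\lambda I$ by

$$V_0=\lambda I+\epsilon\,\mathrm{diag}(1,2,\dots,d),\qquad\epsilon>0,\tag{2}$$

and running Ensemble++ with $M=2$ and $\beta=1$. This deterministic change is made once, and $\epsilon$ may be arbitrarily small. Afterwards the algorithm draws four scalar Gaussians per round, whatever the dimension.

## 5 THEORETICAL INSIGHT AND REGRET ANALYSIS

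### 5.1 Key Lemma: Persistence of Controllability

Write $K_t=K(V_t,B_t)$.

**Lemma 1** (Persistence). *Let $M\ge2$ and $\theta^*\ne0$, and let $(V_0,B_0)$ be a fixed controllable pair. Almost surely there is a finite $C$ such that, for all large $t$,*

$$\sigma_{\min}(K_t)\ge t^{-C},\qquad\lambda_{\min}(V_t)\ge C^{-1}\sqrt{t/\log t},\qquad\|V_t^{1/2}(B_t-B^*)\|^2\le C\log t.$$

**Significance** The sampling covariance has rank at most $M$ in every round, yet the design matrix grows in all $d$ directions.

**Proof Strategy** We bound the singular values of $K_t$ one at a time, from largest to smallest. Suppose that exactly $j$ of them are very small. Then $j$ eigenvalues of $V_t$ are nearly frozen, while the others keep moving upward. Each moving eigenvalue passes each frozen one at most once, and it does so quickly. Between these encounters, a spectral projector gives a potential that cannot fall far. Appendices B–D give the details.

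### 5.2 Regret Bound for Small Ensembles

**Theorem 1** (Exact regret law). *For all $d\ge1$, $M\ge2$, $\beta>0$, $\Sigma_0\succ0$ and $\theta^*\in\mathbb R^d$, almost surely*

$$0\le R(T)-\big(\|\theta^*\|-\|\Pi\theta^*\|\big)T=O\big(\sqrt T\log^{3/2}T\big).$$

*Proof.* Condition on $A_0$. By Proposition 1, the difference is the regret of the run inside $\mathcal K$. It is nonnegative, and it vanishes if $\Pi\theta^*=0$. We may therefore assume the hypotheses of Lemma 1. Since $\tilde\theta_t-\theta^*=(B_{t-1}-B^*)\xi_t$, the regret in round $t$ is

$$\frac{\|\theta^*\|}2\Big\|x_t-\frac{\theta^*}{\|\theta^*\|}\Big\|^2\le\frac{2\|\tilde\theta_t-\theta^*\|^2}{\|\theta^*\|}=O\Big(\frac{\|\xi_t\|^2\log^{3/2}t}{\sqrt t}\Big).$$

The strong law and summation by parts give $\sum_{t\le T}\|\xi_t\|^2/\sqrt t=O(\sqrt T)$. ∎

Combining this with Proposition 1(b) gives the following dichotomy.

**Corollary 1** (Ensemble size). *Let $M\ge2$, and let $\nu$ be the largest eigenvalue multiplicity of $\Sigma_0$.*

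- *If $M\ge\nu$, then $R(T)=O(\sqrt T\log^{3/2}T)$ almost surely, for every $\theta^*$. This covers the prior (2) with $M=2$.*
- *If $M<\nu$, then $R(T)/T$ almost surely has a positive limit whenever $E_i\theta^*\ne0$ for some $i$ with $\nu_i>M$.*

| Work | Members | Regret on the ball | Type |
|---|---|---|---|
| Li et al. (2025); Janz et al. (2026) | $\Theta(d\log T)$ | $\tilde O(d^{3/2}\sqrt T)$ | finite time |
| Hwang & Oh (2026), with redraws | $\Theta(d\log d+d\log\log T)$ | $\tilde O(d^{3/2}\sqrt T)$ | finite time |
| Janz et al. (2026), $\Sigma_0\propto I$ | $\le d/2$ | $\Omega(T)$ | lower bound |
| **Corollary 1**, prior (2) | $2$ | $O(\sqrt T\log^{3/2}T)$ | almost sure |

*Table 1: Ensemble sizes and regret. The first two rows also cover general action sets.*

**Remark 1** (Ellipsoids). For the action set $\{Hu:\|u\|\le1\}$ with $H\succ0$, the substitution $\theta\mapsto H\theta$ gives the ball with prior $H\Sigma_0H$. So with the ordinary ridge penalty, two members suffice on every centered ellipsoid with no three equal semi-axes.

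**Remark 2** (Scope). The exponent $1/2$ cannot be improved uniformly over $\theta^*$ (Rusmevichientong & Tsitsiklis, 2010). Our implied constant is random and depends on the instance, and the proof does not make it polynomial in $d$. The improvement in Table 1 is in ensemble size.

Confinement does not arise when the action set is finite.

**Proposition 2** (Finite action sets). *On any fixed finite action set, for all $M\ge1$, $\beta>0$, $\Sigma_0\succ0$ and $\theta^*$, almost surely $R(T)=o(T)$.*

The proof is in Appendix E.

## 6 CONCLUSION AND FUTURE WORK

On the ball, the $\Omega(d)$ barrier for Ensemble++ comes from the symmetry shared by the prior and the action set. Once that symmetry is broken, two members explore every direction.

**Future Directions** Three questions remain open. Can the constant in Theorem 1 be made polynomial in $d$? Does one member suffice on the ball? Does the theorem hold when a member is selected uniformly at random? Our proof relies on the continuous index of Ensemble++, through Lemma 2.

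# APPENDIX

## A ADDITIONAL RELATED WORK

Ensemble sampling is due to Lu & Van Roy (2017). Janz et al. (2024) obtained the first regret bound with $\Theta(d\log T)$ members. The result closest to ours is Theorem 4.2 of Janz et al. (2026), whose span argument Proposition 1 extends. Abeille et al. (2025) bound regret on curved action sets through the growth of the design matrix, as we do, but they assume fresh full-rank perturbations.

Several ideas come from other areas:

- The invariance of controllability under feedback is classical in control theory.
- Ensemble Kalman inversion has a similar confinement property (Iglesias et al., 2013).
- In Krylov methods, splitting repeated eigenvalues permits small block sizes (Meyer et al., 2024).
- Repulsion from an invariant set through a positive transverse growth rate is the principle of stochastic persistence (Benaïm, 2018).

Lemma 3 is a standard least-squares estimate (Lai & Wei, 1982; Abbasi-Yadkori et al., 2011), proved here for completeness. The matrix perturbation formulas can be found in Bhatia (1997).

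## B BASIC ESTIMATES

Appendices B–D assume the hypotheses of Lemma 1. Let $\mathcal F_t=\sigma(\xi_u,g_u:u\le t)$. Fix a large horizon $T$ and put $\Lambda=\log T$.

Constants $c,C>0$ may change from line to line. They may depend on $d,M,\beta,V_0,B_0,\theta^*$, but not on $T$. In particular, $cI\preceq V_t\preceq CT\,I$ for $t\le T$.

A statement holds *with high probability* (w.h.p.) if, for each $k$, its constants can be chosen so that it fails with probability at most $T^{-k}$ for large $T$. Polynomially many such statements with common constants hold simultaneously w.h.p.

**Lemma 2** (Index anti-concentration). *For every nonzero $G\in\mathbb R^{d\times m}$ and $v>0$,*

$$\mathbb P(\|G\xi\|\le v\|G\|)\le Cv.$$

*Consequently $X_G=\|G\xi\|^2/(\|G\|^2\|\xi\|^2)$ satisfies $\mathbb EX_G^{-1/8}\le C$.*

*Proof.* If $n$ is a top right singular vector of $G$, then $\|G\xi\|\ge\|G\||n^\top\xi|/\sqrt m$. The Gaussian variable $n^\top\xi$ has second moment at least $c$, so its variance or its squared mean is at least $c/2$. In either case its law has density at most $C$ on a fixed neighborhood of zero. The second claim follows by Cauchy–Schwarz. ∎

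**Lemma 3** (Least squares). *W.h.p., for all $t\le T$,*

$$\|V_t^{1/2}(B_t-B^*)\|^2+\sum_{u\le t}\|e_u\|^2\le C\Lambda.$$

*Proof.* Let $\pi_t=x_t^\top\Sigma_tx_t$, so that $1-\pi_t=\det V_{t-1}/\det V_t\ge c$. Put

$$\mathcal E_t=\|V_t^{1/2}(B_t-B^*)\|^2+\tfrac12\sum_{u\le t}(1-\pi_u)\|e_u\|^2.$$

By (1),

$$\mathcal E_t-\mathcal E_{t-1}=-\tfrac12(1-\pi_t)\|e_t\|^2+2(1-\pi_t)e_t^\top g_t+\pi_t\|g_t\|^2.$$

Integrating over $g_t$ gives $\mathbb Ee^{(\mathcal E_t-\mathcal E_{t-1})/4}\le(1-\pi_t)^{-m/2}$. Thus $e^{\mathcal E_t/4}(\det V_t)^{-m/2}$ is a supermartingale, and Ville's inequality finishes the proof. ∎

**Lemma 4** (One round). *Almost surely, all pairs $(V_t,B_{t-1})$ and $(V_t,B_t)$ are controllable. W.h.p., for all $1\le t\le T$, the norms of $B_t$, $\xi_t$ and $\tilde\theta_t$ lie in $[T^{-C},T^C]$, and for all $w\in\mathbb R^d$,*

$$T^{-C}\|K_{t-1}^\top w\|\le\|K_t^\top w\|\le T^C\|K_{t-1}^\top w\|.$$

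*Proof.* Let $H_t=\|\tilde\theta_t\|I+\xi_t^\top(g_t-e_t)\,\Sigma_t$. Lemma 3 and Gaussian tails bound the norms of $B_t,\xi_t,g_t,\tilde\theta_t,H_t$ by $T^C$.

Given $\mathcal F_{t-1}$ and $\xi_t$, each entry of $B_t^\top x_t$ is Gaussian with standard deviation at least $c/T$. So is each eigenvalue of $H_t$, listed in an eigenbasis of $\Sigma_t$. Hence $\|B_t\|$ and $|\det H_t|$ are at least $T^{-C}$ w.h.p. By Lemma 2, so is $\|\tilde\theta_t\|$.

Write $G\prec(V,B)$ if $G=K(V,B)Y$ with $\|Y\|\le T^C$. This relation is preserved by sums and by right multiplication with matrices of norm at most $T^C$. By Cayley–Hamilton, it is preserved by left multiplication with $V$. Cayley–Hamilton also shows that $\Sigma_t$ and $H_t^{-1}$ are polynomials in $V_t$ of degree below $d$, with coefficients at most $T^C$.

We have $x_t=B_{t-1}\xi_t/\|\tilde\theta_t\|$ and $V_tG=V_{t-1}G+x_t(x_t^\top G)$. Induction on the power gives

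$$K(V_t,B_{t-1})\prec(V_{t-1},B_{t-1}),\qquad K_{t-1}\prec(V_t,B_{t-1}).$$

Equation (1) gives $K_t\prec(V_t,B_{t-1})$. It also gives $x_t=H_t^{-1}B_t\xi_t$, so $B_{t-1}\prec(V_t,B_t)$ and hence $K(V_t,B_{t-1})\prec(V_t,B_t)$.

These four relations prove the two-sided bound. The same algebra without norm bounds proves controllability, because $\tilde\theta_t\ne0$ and $\det H_t\ne0$ almost surely. ∎

The next lemma is the only place where $M\ge2$ is used.

**Lemma 5** (Noise repels from zero). *Let $m\ge3$ and $g\sim\mathcal N(0,I_m)$. For nonzero $G\in\mathbb R^{d\times m}$, $v\in\mathbb R^d$ and $e\in\mathbb R^m$,*

$$\mathbb E\|G+v(g-e)^\top\|^{-1/4}\le e^{\|e\|^2/2}\big(\|G\|^2+\|v\|^2/2\big)^{-1/8}.$$

*Proof.* Assume $v\ne0$. Put $b=G^\top v/\|v\|$ and $a=\|G\|^2-\|b\|^2\ge0$, so that $\|G+vg^\top\|^2=a+\big\|b+\|v\|g\big\|^2$. By monotone convergence we may take $a>0$.

Let $D=a+\|y\|^2+\tau/2$ and $\psi(y,\tau)=D^{-1/4}$. Then

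$$\tfrac12\Delta_y\psi\le\big(\tfrac58-\tfrac m4\big)D^{-5/4}\le-\tfrac18D^{-5/4}=\partial_\tau\psi.$$

So $\psi(b+W_\tau,\|v\|^2-\tau)$ is a supermartingale for a standard Brownian motion $W$. This gives

$$\mathbb E\|G+vg^\top\|^{-1/2}\le\big(\|G\|^2+\|v\|^2/2\big)^{-1/4}.$$

The density of $g-e$ relative to $g$ has second moment $e^{\|e\|^2}$. Apply Cauchy–Schwarz. ∎

## C TRACKING A SEPARATED SPECTRAL SUBSPACE

Extend $V_u$ to real $u$ by linear interpolation. Its eigenvalues $\lambda_1(u)\le\dots\le\lambda_d(u)$ are continuous and nondecreasing.

A *weight started at $s_0$* is a function

$$f(\lambda)=\sum_{\vartheta\in\Theta}\big(\delta^2+(\lambda-\vartheta)^2\big)^{-1/2},$$

where $\delta\in(0,1]$ is deterministic and $\Theta$ is a nonempty $\mathcal F_{s_0}$-measurable set of at most $d$ reals. Put $L=\log(T/\delta)$ and $q_u(G)=\operatorname{tr}G^\top f(V_u)G$. For rounds $t>s_0$, define

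$$\omega_t=\int_{t-1}^tq_u(x_t)\,du,\qquad\hat q_t=\frac{q_{t-1}(B_{t-1})}{\|B_{t-1}\|^2},\qquad y_t=\log\big(1+\|\xi_t\|^2\hat q_t\big).$$

The constants in this appendix do not depend on the weight.

**Lemma 6** (Movement budget). *W.h.p., $\sum_{s_0<t\le T}(\omega_t+y_t)\le CL$.*

*Proof.* If $\phi'=f$, then $\omega_t=\operatorname{tr}\phi(V_t)-\operatorname{tr}\phi(V_{t-1})$. Hence $\sum_t\omega_t\le d\int_0^{CT}f\le CL$.

Each summand of $f$ has a 1-Lipschitz reciprocal. The divided differences of $f$ therefore satisfy $|f^{[1]}(\lambda,\lambda')|\le f(\lambda)f(\lambda')$. Let $x^i$ and $G^i$ denote the rows of $x_t$ and $G$ in an eigenbasis of $V_u$. For $u\in(t-1,t)$, the Daleckii–Krein formula and Cauchy–Schwarz give

$$\Big|\frac d{du}q_u(G)\Big|=\Big|\sum_{i,k}f^{[1]}(\lambda_i,\lambda_k)\,x^ix^k\langle G^i,G^k\rangle\Big|\le q_u(x_t)\,q_u(G).\tag{3}$$

Take $G=x_t$ and integrate. With $X=X_{f(V_{t-1})^{1/2}B_{t-1}}$ as in Lemma 2, we get

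$$e^{\omega_t}\ge1+q_{t-1}(x_t)\ge1+\hat q_tX.$$

The function $v\mapsto(1+\hat q_tv^{-8})^{-1/8}$ is concave and increasing. Jensen's inequality at $v=X^{-1/8}$ yields

$$\mathbb E[e^{-\omega_t/8}\mid\mathcal F_{t-1}]\le(1+c\hat q_t)^{-1/8}\le(1+\hat q_t)^{-c}.$$

Similarly, for $0<\tau\le1$,

$$\mathbb E[e^{\tau y_t}\mid\mathcal F_{t-1}]\le(1+C\hat q_t)^\tau\le(1+\hat q_t)^{C\tau}.$$

Choose $\tau$ small. By Cauchy–Schwarz, $\exp\sum_t(\tau y_t/2-\omega_t/16)$ is a supermartingale. So w.h.p. $\sum_ty_t\le C(\sum_t\omega_t+\Lambda)\le CL$. ∎

For nonempty $I\subseteq[d]$, let $P_u$ project onto the eigenvectors of $V_u$ indexed by $I$, with ties resolved by a fixed measurable rule. Call $I$ *separated on $[s,t]$* if

$$|\lambda_i(u)-\lambda_k(u)|\,f(\lambda_k(u))\ge\tfrac12\qquad\text{for all }i\in I,\ k\notin I\text{ and real }u\in[s,t].$$

For integer $u$, define

$$\rho_u=\frac{\|P_u\Sigma_ux_u\|}{\|P_uB_{u-1}\|},\qquad\kappa_u=\frac{\|B_{u-1}\|}{\|\tilde\theta_u\|},\qquad N=\sum_{u\le T}\kappa_u\mathbf 1\{\kappa_u>2\}.$$

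The denominators are almost surely nonzero by Lemma 4.

**Lemma 7** (Tracking). *W.h.p., for all integers $s_0\le s\le t\le T$ and all $I$ separated on $[s,t]$,*

$$\log\frac{\|P_tB_t\|}{\|P_sB_s\|}\ge\frac12\sum_{u=s+1}^t\log\Big(1+\frac{\rho_u^2}2\Big)-C\big(L+\sqrt{NL}\big).$$

*Proof.* We split each round into a rotation of the projector and an update of $B$.

**Rotation.** Fix a round $u$, and write $x=x_u$, $B=B_{u-1}$ and $\omega=\omega_u$. For $\tau\in(u-1,u)$, first-order perturbation of the projector gives

$$\frac d{d\tau}\|P_\tau G\|^2=2\sum_{i\in I,\,k\notin I}\frac{x^ix^k\langle G^i,G^k\rangle}{\lambda_i-\lambda_k}.$$

By separation and Cauchy–Schwarz, almost everywhere

$$\Big|\frac d{d\tau}\|P_\tau G\|\Big|\le2\|P_\tau x\|\sqrt{q_\tau(x)q_\tau(G)}.$$

Taking $G=x$ shows that $\|P_\tau x\|$ varies by a factor of at most $e^{2\omega}$ during the round. Now take $G=B$, and use $q_\tau(B)\le e^\omega q_{u-1}(B)$ from (3). We obtain

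$$\|P_ux\|\ge e^{-2\omega}\|P_{u-1}x\|,\qquad\big|\|P_uB\|-\|P_{u-1}B\|\big|\le2e^{3\omega}\|P_ux\|\sqrt{\omega\,q_{u-1}(B)}.\tag{4}$$

Since $\|P_ux\|\le\|P_uB\|\|\xi_u\|/\|\tilde\theta_u\|$, it follows that

$$\log\frac{\|P_{u-1}B\|}{\|P_uB\|}\le3\omega_u+\log(1+\kappa_uh_u),\qquad h_u=\omega_u+\|\xi_u\|^2\hat q_u.$$

If $\kappa_u\le2$, the last logarithm is at most $2\log(1+h_u)$. In any case it is at most

$$\log(1+h_u)+\log\Big(1+\frac{\kappa_uh_u}{1+h_u}\Big)\le\log(1+h_u)+\sqrt{\kappa_u\log(1+h_u)}.$$

Also $\log(1+h_u)\le\omega_u+y_u$. By Lemma 6 and Cauchy–Schwarz, the rotations cost at most $C(L+\sqrt{NL})$ in total.

**Update.** The matrix $P_u$ is determined before $g_u$ is drawn. By (1) and Lemma 5,

$$\mathbb E\prod_{u=s+1}^t\Big(\frac{\|P_uB_u\|}{\|P_uB_{u-1}\|}\Big)^{-1/4}\Big(1+\frac{\rho_u^2}2\Big)^{1/8}e^{-\|e_u\|^2/2}\le1.$$

Apply Markov's inequality, a union bound over $(s,t,I)$, and Lemma 3. W.h.p.,

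$$\sum_{u=s+1}^t\log\frac{\|P_uB_u\|}{\|P_uB_{u-1}\|}\ge\frac12\sum_{u=s+1}^t\log\Big(1+\frac{\rho_u^2}2\Big)-C\Lambda.$$

Since $\Lambda\le L$, combining the two parts proves the lemma. ∎

## D TECHNICAL DETAILS FOR LEMMA 1

Let $\sigma_1(t)\le\dots\le\sigma_d(t)$ be the singular values of $K_t$, and put

$$L_j=\max\Big\{\Lambda,\ \max_{t\le T}\log\frac1{\sigma_j(t)}\Big\}.$$

Lemma 4 gives $L_d\le C\Lambda$, and $L_j\le CT\Lambda$ for every $j$.

Let $U_{s,j}$ be spanned by the left singular vectors for $\sigma_1(s),\dots,\sigma_j(s)$. Let $\Theta_{s,j}$ be the spectrum of the compression of $V_s$ to $U_{s,j}$. We work on the event that Lemmas 3 and 4 hold, and that Lemmas 6 and 7 hold for the following polynomially many weights:

- $s_0=s$, $\Theta=\Theta_{s,j}$ and $\delta=e^{-n}$, for integers $s\le T$, $j<d$ and $0\le n\le T^2$;
- $s_0=0$, $\Theta=\{n\}$ and $\delta=1$, for integers $1\le n\le T^2$.

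### D.1 Induction over Singular Values

**Lemma 8.** *For $1\le j<d$, we have $L_j\le C\big(L_{j+1}+\sqrt{NL_{j+1}}\big)$.*

*Proof.* Put $\eta=e^{-L_{j+1}}$. Then $\eta\le1/T$, and $\sigma_{j+1}(u)\ge\eta$ for all $u\le T$. Set

$$\delta=e^{-\lceil aL_{j+1}\rceil},\qquad\epsilon=\eta^b,$$

where the constant $a$ is large and the constant $b$ is large given $a$. The exponents in $T^{\pm C}$ and $\eta^{\pm C}$ below do not depend on $a$ or $b$. Note that $L_{j+1}\le L\le CL_{j+1}$.

It suffices to treat a time $t$ with $\sigma_j(t)\le\epsilon$. Let $s$ be the earliest time such that $\sigma_j\le\epsilon$ throughout $[s,t]$. For large $T$ we have $s\ge1$, so Lemma 4 gives $\sigma_j(s)\ge T^{-C}\epsilon$. We use the weight started at $s$ with $\Theta=\Theta_{s,j}$ and this $\delta$.

**Step 1: $j$ eigenvalues are nearly frozen.** Let $Q_u$ project onto $U_{u,j}$. For all $w$,

$$\|K_u^\top w\|\ge\eta\|(I-Q_u)w\|.\tag{5}$$

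Cayley–Hamilton gives $\|K_u^\top V_uw\|\le T^C\|K_u^\top w\|$. Therefore

$$\|(I-Q_u)V_uQ_u\|\le\eta^{-C}\sigma_j(u).\tag{6}$$

Projectors of equal rank satisfy $\|P-Q\|=\sqrt2\|(I-P)Q\|$. So Lemma 4 and (5) give $\|Q_u-Q_{u-1}\|\le\eta^{-C}\epsilon$ for $s<u\le t$. Summing gives $\|Q_u-Q_s\|\le\eta^{-C}\epsilon$. Bounds of the same form follow in turn for $\|Q_sB_{u-1}\|$, $\|Q_sx_u\|$ and $\|(V_u-V_s)Q_s\|$.

Let $W_u$ be the compression of $V_u$ to $U_{s,j}^\perp$. For some $\epsilon'=\eta^{-C}\epsilon$, we thus have throughout $[s,t]$

$$\|Q_u-Q_s\|\le\epsilon',\qquad\|Q_uV_uQ_u-Q_sV_sQ_s\|\le\epsilon',\qquad\|V_u-(Q_sV_sQ_s\oplus W_u)\|\le\epsilon'.\tag{7}$$

The last bound holds for real $u$ as well. We take $b$ large enough that $\epsilon'\le\delta/3$.

**Step 2: collisions are few.** Call round $u\in(s,t]$ a *collision* if an eigenvalue of $W_\tau$ is within $2\delta$ of $\Theta$ for some $\tau\in[u-1,u]$.

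The eigenvalues of $W_\tau$ are nondecreasing. For each eigenvalue index and each $\vartheta\in\Theta$, the times of such proximity therefore form an interval. Hence collisions form at most $d^2$ runs of consecutive rounds. In all but $d^2$ collision rounds, the proximity already holds at time $u-1$.

Consider such a round, with $V,B,K$ taken at time $u-1$. Let $w$ be the corresponding unit eigenvector of $W_{u-1}$, with eigenvalue $\lambda$. By (5) and (7),

$$\|(V-\lambda I)w\|\le\epsilon',\qquad\eta/2\le\|K^\top w\|\le T^C(\|B^\top w\|+\epsilon').$$

For large $b$, this gives $\|B^\top w\|\ge\eta^C$.

Let $E$ be the spectral projector of $V$ for $[\lambda-\delta,\lambda+\delta]$. Then $\|w-Ew\|\le\epsilon'/\delta$, so $\|EB\|\ge\eta^C$ for large $b$. Since $f\ge1/(4\delta)$ on this interval, $\hat q_u\ge\eta^C/\delta\ge T$ for large $a$. Thus $y_u\ge\Lambda$.

By Lemma 6 there are at most $d^2+CL/\Lambda$ collisions. By Lemma 4, together they lower $\log\sigma_j$ by at most $CL$.

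**Step 3: the other rounds cost little.** These rounds form at most $d^2+1$ time intervals. On each of them, Weyl's inequality and (7) place $j$ eigenvalues of $V_\tau$ within $\epsilon'$ of $\Theta$. The others lie at distance at least $5\delta/3$ from $\Theta$. By continuity, the first group has a constant index set $I$.

This set is separated. Indeed, an eigenvalue $\lambda_k$ at distance $D\ge5\delta/3$ from $\Theta$ satisfies, for $i\in I$,

$$|\lambda_i-\lambda_k|f(\lambda_k)\ge\frac{D-\delta/3}{D+\delta}\ge\frac12.$$

We claim that at the integer times of such an interval,

$$T^{-C}\sigma_j(u)\le\|P_uB_u\|\le\eta^{-C}\sigma_j(u)/\delta.\tag{8}$$

The first inequality holds because $P_u$ has rank $j$ and commutes with $V_u$.

For the second, let $v$ be a unit eigenvector of the compression of $V_u$ to $U_{u,j}$, with eigenvalue $\vartheta'$. By (7), $\vartheta'$ is within $\epsilon'$ of $\Theta$, and hence at least $\delta$ from every $\lambda_k$ with $k\notin I$. So (6) gives

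$$\delta\|(I-P_u)v\|\le\|(V_u-\vartheta'I)v\|\le\eta^{-C}\sigma_j(u).$$

It follows that $\|P_u-Q_u\|\le\eta^{-C}\sigma_j(u)/\delta$. Since $\|Q_uB_u\|\le\sqrt d\,\sigma_j(u)$, this proves (8).

By (8) and Lemma 7, each interval lowers $\log\sigma_j$ by at most $C(L+\sqrt{NL})$. Adding the collisions and the bound at time $s$ gives

$$\log\frac1{\sigma_j(t)}\le bL_{j+1}+C\big(L+\sqrt{NL}\big).\qquad∎$$

Let $\alpha=2^{-d}$ and $\Gamma=\Lambda^\alpha(N+\Lambda)^{1-\alpha}$. Starting from $L_d\le C\Lambda$, Lemma 8 gives $L_j\le C\sqrt{(N+\Lambda)L_{j+1}}$ at each step. Therefore

$$L_1\le C\Gamma.\tag{9}$$

### D.2 Growth of the Design Matrix

**Lemma 9.** *Let $\bar B=1+\max_{t\le T}\|B_t\|$. W.h.p., $T\le C\,\Gamma\,\bar B^2\lambda_1(T)^2$.*

*Proof.* Let $\ell=\lceil\lambda_1(T)\rceil$. Each eigenvalue crosses each of the levels $\ell,\ell+1,\dots,\ell+d$ at most once. So some integer interval $[s,t]$ of length at least $cT$ contains no crossing.

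At most $d-1$ eigenvalues exceed $\ell$. Hence some cell $(n,n+1]$ with $\ell\le n<\ell+d$ contains no eigenvalue during $[s,t]$. Let $I$ index the eigenvalues at most $n$. This set is separated for the weight with $\Theta=\{n\}$ and $\delta=1$. For that weight, $f\le1$, $\omega_u\le1$ and $L=\Lambda$.

By Lemma 2, the event

$$\|P_{u-1}x_u\|\ge c\,\|P_{u-1}B_{u-1}\|/\|B_{u-1}\|$$

has conditional probability at least $1/2$ given $\mathcal F_{u-1}$. Azuma's inequality and a union bound over intervals and index sets show that, w.h.p., it occurs in at least $cT$ rounds of $(s,t]$.

In those rounds, (4) gives $\|P_uB_{u-1}\|\le C\bar B\|P_ux_u\|$. Also $\|P_u\Sigma_ux_u\|\ge\|P_ux_u\|/n$. Hence $\rho_u\ge c/(n\bar B)$.

Finally, $\|P_sB_s\|\ge T^{-C}e^{-L_1}$ and $\|P_tB_t\|\le T^C$. Lemma 7 and (9) now give

$$\frac{cT}{n^2\bar B^2}\le L_1+C\big(\Lambda+\sqrt{N\Lambda}\big)\le C\Gamma.$$

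Since $n\le C\lambda_1(T)$, the lemma follows. ∎

### D.3 Completing the Proof

By Borel–Cantelli, almost surely Lemma 3, Lemma 9 and (9) hold for all large $T$. We apply them twice.

**First pass.** Lemma 2 gives $\sup_t\mathbb E\kappa_t^p<\infty$ for $0<p<1$. Hence $\sum_t\kappa_t^p/t^{1/p}<\infty$ almost surely, and

$$N\le\Big(\sum_{t\le T}\kappa_t^p\Big)^{1/p}=O(T^{1/p^2}).$$

Choose $p$ with $p^2>1-\alpha$. Lemma 3 gives $\bar B^2\le C\Lambda$, so Lemma 9 gives $\lambda_1(T)\ge T^c$ for large $T$.

**Second pass.** By Lemma 3, $B_t\to B^*$ at a polynomial rate. Since $\|\xi_t\|=O(\sqrt{\log t})$ almost surely, $\tilde\theta_t\to\theta^*\ne0$. Thus $\kappa_t\to1$.

It follows that $N$ and $\bar B$ stay bounded as $T\to\infty$, and so $\Gamma=O(\log T)$. The three claims of Lemma 1 are now (9), Lemma 9 and Lemma 3. ∎

## E PROOF OF PROPOSITION 2

Realize the noise through an independent sequence of $\mathcal N(0,I_m)$ vectors for each action, used on its successive plays. Let $n_a(t)$ count the plays of $a$, and let $\bar g_a(t)$ be the average of the corresponding vectors. Then $D_t=B_t-B^*$ minimizes

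$$\|V_0^{1/2}(D-D_0)\|^2+\sum_an_a(t)\|D^\top a-\bar g_a(t)\|^2.$$

Let $\mathcal A_\infty$ be the set of actions played infinitely often, and let $S$ be its span. For $a\in\mathcal A_\infty$, the strong law gives $\bar g_a(t)\to0$.

By Cramer's rule and Cauchy–Binet, a weighted least-squares solution is a convex combination of the solutions of its nonsingular square subsystems. The coefficients do not depend on the targets. The solution is therefore Lipschitz in the targets, uniformly in the weights. So replacing the vanishing averages by zero changes $D_t$ by $o(1)$. Consequently $D_t$ converges to the minimizer of the remaining terms among matrices with columns in $S^\perp$. Write $\mu_\infty$ and $A_\infty$ for the limits of $\mu_t$ and $A_t$.

Fix a possible value of $\mathcal A_\infty$ and of the finite play counts. The ensemble columns of the corresponding minimizer are nondegenerate Gaussian vectors in $S^\perp$, because $A_0$ is nondegenerate. There are countably many such values. So almost surely $A_\infty^\top a\ne0$ for every action $a\notin S$.

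Suppose such an action exists. Since $A_\infty^\top a'=0$ for $a'\in\mathcal A_\infty$ and the index is Gaussian, $a$ eventually outscores all of $\mathcal A_\infty$ with conditional probability bounded below. By the conditional Borel–Cantelli lemma, actions outside $\mathcal A_\infty$ are then played infinitely often. This is a contradiction.

Hence all actions lie in $S$, and $\max_a\|D_t^\top a\|\to0$. The regret in round $t$ is at most $2\|\xi_t\|\max_a\|D_{t-1}^\top a\|$. The strong law gives $R(T)=o(T)$. ∎
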